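# Error bounds at finite and infinite set levels for linear maps ordered by a symmetric cone

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how error bounds for the sublevel sets $[f\preceq_l A]$ of set optimization depend on the level $A$, when $f$ is linear, the spaces are finite-dimensional and the ordering cone is symmetric. For each $f$ we determine the best Hölder order that is valid, on bounded sets, at all finite levels. It is a power of $1/2$, and it has a positive lower bound depending only on the rank of the cone. For arbitrary bounded levels, an algebraic condition on the range of $f$ decides between two alternatives: a Hölder bound holds uniformly over bounded families of levels, or every prescribed modulus fails at some countable compact level. For an irreducible cone the best uniform order, if there is one, is $1$ or $1/2$. We exhibit a map into the $m\times m$ symmetric matrices, $m\ge3$, with order $1/2$ at all one-point levels, best order $2^{-(m-1)}$ at a two-point level, and no Hölder order at a countable level.

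**Key Words:** Error bound, set optimization, sublevel set, symmetric cone, Löwner order, singularity degree.

**Mathematics subject classifications (MSC 2010):** 49J53, 90C22, 90C29, 90C31

## 1 Introduction

In Kuroiwa's approach to set optimization [7], the level of a sublevel set is itself a set. For a set-valued map $F$ from $X$ into a space $Y$ ordered by a closed convex cone $K$, and for $A\subset Y$, one puts
$$[F\preceq_l A]:=\{x\in X\mid A\subset F(x)+K\}.$$
Ha [5] estimated the distance to this set by the residual
$$g_A(x):=\Big[\sup_{a\in A}\inf_{y\in F(x)}\Delta_{-K}(y-a)\Big]^+=\sup_{a\in A}\inf_{y\in F(x)}d(a-y;K),$$
where $\Delta_{-K}$ is the Hiriart-Urruty signed distance. Her coderivative criteria concern one-point levels. For general levels she gives a sufficient descent condition [5, Theorem 3.1], which for a linear map requires the range to meet $\operatorname{int}K$.

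*Our aim* is to find out what happens to the error bound when a one-point level is replaced by a set and no such condition is imposed. We take $F(x)=\{f(x)\}$ with $f$ linear and $K$ symmetric. This covers the Löwner order, the Lorentz order, the componentwise order and their products. Let $r_1,\dots,r_q$ be the ranks of the irreducible factors of $K$, and let $s$ be the number of factors with $r_j\ge2$.

The *main results* are as follows. The Hölder bounds are understood on bounded sets, as in Definition 2.1.

1. We define an integer $\deg f\le\sum_j(r_j-1)$ such that $2^{-\deg f}$ is exactly the best order valid at all finite levels (Theorem 3.1). Set-valued maps with finitely many affine branches also have an order independent of the size of the finite level (Corollary 3.7).

2. If the range of $f$ satisfies an algebraic condition (H), then the order $2^{-s}$ holds uniformly over bounded families of levels. If (H) fails, then each prescribed modulus, however slow, fails at a level formed by one convergent sequence (Theorem 4.1).

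3. For an irreducible cone there are exactly three cases: uniform order $1$, best uniform order $1/2$, or no modulus (Theorem 5.1). For every symmetric cone, a generic range gives uniform order $1/2$ (Theorem 5.3).

The *techniques* for finite levels adapt facial reduction [3] and the degree of singularity of Wang and Pang [15]. The test curves obtained by repeated squaring are modelled on the examples in [13, 15]. For uniform bounds we analyse Lagrange multipliers one order of magnitude at a time.

The closest earlier results concern a single conic system. Sturm [13] proved an error bound of order $2^{-d}$ for linear matrix inequalities of singularity degree $d$, and Lourenço [9] extended it to symmetric cones. Explicit constants are given in [10], and the relation between $d$ and the true error is examined in [11, 12]. A finite level can be treated as one system in the product cone $K^{|A|}$, but the rank estimate of [9] then gives only $d\le|A|\sum_j(r_j-1)$. Theorem 3.1 removes the factor $|A|$ and is sharp for each individual map. The recent exponents for convex inequality systems in [16] depend on the number of inequalities or on the dimension. Infinite systems are treated in [8] when the index set is described by polynomials, whereas our levels are arbitrary. Qualitative continuity properties of sections of convex sets, without interiority assumptions, are studied in [2].

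Section 2 collects the tools. Section 3 treats finite levels, Section 4 arbitrary bounded levels, and Section 5 irreducible cones and generic maps.

## 2 Preliminaries

### 2.1 Symmetric cones

Throughout, $Y$ is a Euclidean Jordan algebra with unit $e$, inner product $\langle y,z\rangle=\operatorname{tr}(y\circ z)$ and cone of squares $K$. We write $y\le z$ for $z-y\in K$. The algebra is a direct sum of simple ideals $Y_1,\dots,Y_q$ of ranks $r_1,\dots,r_q$. We denote by $y_j$ the component of $y$ in $Y_j$, and put $y_J:=\sum_{j\in J}y_j$ and $J(y):=\{j\mid y_j\ne0\}$. We use the following facts from [4, Chapters III and IV].

- **(J1)** $K$ is self-dual and $\langle x\circ y,z\rangle=\langle x,y\circ z\rangle$. Every $y$ has a spectral decomposition $\sum\lambda_ic_i$ into orthogonal primitive idempotents with sum $e$. A primitive idempotent has trace and norm $1$, and lies in one $Y_j$.
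- **(J2)** For an idempotent $w$, the space $Y$ is the orthogonal sum of the eigenspaces $Y(w,\lambda)$, $\lambda=1,\frac12,0$, of $y\mapsto w\circ y$. The spaces $Y(w,1)$ and $Y(w,0)$ are subalgebras with units $w$ and $e-w$, and they annihilate each other. Squares of elements of $Y(w,\frac12)$ lie in their sum. If $w$ is primitive, then $Y(w,1)=\mathbb Rw$.
- **(J3)** For every $x$, the map $P(x)y:=2x\circ(x\circ y)-x^2\circ y$ sends $K$ into $K$.
- **(J4)** If $c_0,c$ are orthogonal primitive idempotents in the same $Y_j$, then $v^2=c_0+c$ for some $v\in Y(c_0,\frac12)\cap Y(c,\frac12)$.

The *support* $w$ of $z\in K$ is the sum of its spectral idempotents with positive eigenvalues. The quadratic form $Q_z(y):=\langle y^2,z\rangle$ is positive semidefinite, and
$$Q_z(y)=0\iff y\circ z=0\iff y\in Y(w,0).\tag{1}$$
Indeed, $z$ lies between two positive multiples of $w$, and $Q_w(y)=\langle y,w\circ y\rangle$. For $y\in K$, these conditions are also equivalent to $\langle y,z\rangle=0$.

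In the algebra $\mathbb S^m$ of real symmetric matrices, the primitive idempotents are the matrices $c=vv^T$ with $\|v\|=1$. There $\langle c,y\rangle=v^Tyv$ and $Q_c(y)=\|yv\|^2$.

### 2.2 Error bounds at set levels

Let $X$ be a Euclidean space, $f:X\to Y$ a linear map and $L:=f(X)$. By a *level* we mean a nonempty bounded set $A\subset Y$ whose sublevel set is nonempty.

**Definition 2.1.** *Let $\gamma\in\,]0,1]$. The map $f$ has an error bound of order $\gamma$ at the level $A$ if for each $R>0$ there is $\tau>0$ such that*
$$\tau\,d(x;[f\preceq_lA])\le g_A(x)^\gamma\quad\text{for all }x\in R\mathbb B_X.$$
*It has a uniform error bound of order $\gamma$ if, for each $R$, one $\tau$ serves for all levels $A\subset R\mathbb B_Y$ whose sublevel set meets $R\mathbb B_X$.*

The first notion is used in the same way for set-valued maps. It is convenient to work in $L$. For $y\in L$ put
$$S(A):=\{y\in L\mid A+y\subset K\},\qquad\rho_A(y):=\min\{\epsilon\ge0\mid A+y+\epsilon e\subset K\}.$$
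Then $[f\preceq_lA]$ is the preimage of $S(A)$ under $-f$. Up to constant factors independent of $A$, the distance $d(x;[f\preceq_lA])$ equals $d(-f(x);S(A))$, and $g_A(x)$ equals $\rho_A(-f(x))$. Replacing $A$ by $A-f(\bar x)$, with $\bar x$ in the sublevel set, we may assume $A\subset K$. The function $\rho_A$ is Lipschitz of rank $1$, and then $\rho_A(y)\le\|y\|$.

We use Hoffman's lemma [6]: the distance to the solution set of a consistent finite system of linear equations and inequalities is at most a constant times the largest violation.

The next two estimates compare the conic constraint with a quadratic one.

**Proposition 2.2.** *Let $c$ be a primitive idempotent.*

*(a) If $a\in K$, $\langle a,c\rangle=0$, $0\le\epsilon\le R$ and $0\le a+y+\epsilon e\le Re$, then $Q_c(y)\le R(\langle c,y\rangle+2\epsilon)$.*

*(b) If $\|y\|\le1/2$, then $e-c+y\ge(\langle c,y\rangle-4Q_c(y))\,c$.*

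*Proof.* (a) The element $b=a+y+\epsilon e$ satisfies $b^2\le Rb$, and $Q_c(a)=0$. Hence
$$0\le Q_c(y+\epsilon e)=Q_c(b)\le R(\langle c,y\rangle+\epsilon).$$
It remains to note that $Q_c(y)=Q_c(y+\epsilon e)-2\epsilon(\langle c,y\rangle+\epsilon)+\epsilon^2$.

(b) Write $y=\alpha c+v+v_0$ with $v\in Y(c,\frac12)$ and $v_0\in Y(c,0)$. Then $\alpha=\langle c,y\rangle$, $Q_c(y)=\alpha^2+\frac12\|v\|^2$ and $v_0\ge-\frac12(e-c)$. If $v\neq0$, put $\mu=\sqrt2\|v\|$ and $h=v/\mu$. A direct computation gives $P(\mu c+h)c=\mu^2c+v+h_0$, where $h_0$ is the component of $h^2$ in $Y(c,0)$. Since $\|h_0\|\le\|h\|^2=\frac12$, (J3) yields
$$v+\tfrac12(e-c)\ge-2\|v\|^2c.$$
This also holds for $v=0$. Adding the estimate for $v_0$ gives (b). $\square$

## 3 The best order at finite levels

Let $\mathcal V$ be a finite set of primitive idempotents. Define a decreasing sequence of polyhedral cones by
$$C_0:=\{y\in L\mid\langle c,y\rangle\ge0\text{ for all }c\in\mathcal V\},$$
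$$I_k:=\mathcal V\cap C_k^\perp,\qquad C_{k+1}:=\{y\in C_k\mid c\circ y=0\text{ for all }c\in I_k\}.$$
The sets $I_k$ increase. Let $\deg\mathcal V$ be the first $k$ with $C_{k+1}=C_k$. The sequence is constant from there on, and we denote its final value by $C(\mathcal V)$. Put
$$\deg f:=\max_{\mathcal V}\deg\mathcal V.$$

**Theorem 3.1.** *We have $\deg f\le\sum_j(r_j-1)$. For $\gamma\in\,]0,1]$, the map $f$ has an error bound of order $\gamma$ at every finite level if and only if $\gamma\le2^{-\deg f}$.*

The proof is divided into four propositions.

**Proposition 3.2.** *(a) $\deg\mathcal V\le\sum_j(r_j-1)$. (b) If $\mathcal V\subset\mathcal V'$, then $C(\mathcal V')\subset C(\mathcal V)$.*

*Proof.* (a) Put $I_{-1}=\emptyset$. By (1), the set
$$B_{k,j}:=\{y\in Y_j\mid c\circ y=0\text{ for all }c\in I_{k-1}\}$$
has the form $Y(p,1)$ for an idempotent $p\in Y_j$. These subalgebras decrease with $k$, and a strict decrease lowers the rank $\operatorname{tr}p$.

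Suppose $C_{k+1}\ne C_k$. Then $c\circ y\ne0$ for some $y\in C_k$ and $c\in I_k$, say $c\in Y_j$. Thus $y_j\in B_{k,j}\setminus B_{k+1,j}$. Moreover, $B_{k,j}$ has rank at least $2$. Otherwise $y_j\in K\cup(-K)$, and $\langle c,y_j\rangle=0$ would give $c\circ y=0$. So each strict step lowers one of the $q$ ranks from a value at least $2$. For the index $j$ this can happen at most $r_j-1$ times.

(b) We have $C_0'\subset C_0$. If $C_k'\subset C_k$, then $I_k\subset I_k'$, and hence $C_{k+1}'\subset C_{k+1}$. $\square$

For $A\subset K$, call $\mathcal V$ *active* if each $c\in\mathcal V$ is orthogonal to some element of $A$.

**Proposition 3.3.** *Let $A\subset K$ be bounded and let $\mathcal V$ be active. Then, on bounded subsets of $L$,*
$$d(y;C(\mathcal V))=O\big(\rho_A(y)^{2^{-\deg\mathcal V}}\big).$$
*In particular, $S(A)\subset C(\mathcal V)$.*

*Proof.* Put $\epsilon=\rho_A(y)$. Proposition 2.2(a) gives a constant $R$ such that
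$$\|c\circ y\|^2\le Q_c(y)\le R(\langle c,y\rangle+2\epsilon)\quad\text{for }c\in\mathcal V.$$
Hence $\langle c,y\rangle\ge-2\epsilon$, and $d(y;C_0)=O(\epsilon)$ by Hoffman's lemma.

Assume $d(y;C_k)=O(\epsilon^{2^{-k}})$. For $c\in I_k$ we get $\langle c,y\rangle=O(\epsilon^{2^{-k}})$, and so $\|c\circ y\|=O(\epsilon^{2^{-k-1}})$. Hoffman's lemma now gives $d(y;C_{k+1})=O(\epsilon^{2^{-k-1}})$. $\square$

**Proposition 3.4.** *Let $A\subset K$ be finite. Among active sets $\mathcal V$, choose one for which $M:=\operatorname{span}C(\mathcal V)$ has the least dimension. Then $d(y;S(A))=O(\rho_A(y))$ on bounded subsets of $M$.*

*Proof.* Let $h$ be the sum of the squares of a basis of $M$. For $a\in A$, let $p_a$ be the support of $a+h$, and put $Y_a:=Y(p_a,1)$ and $K_a:=K\cap Y_a$. Since $\langle a+h,e-p_a\rangle=0$, (1) shows that $a\in Y_a$ and $M\subset Y_a$. Also $a+h\in\operatorname{ri}K_a$.

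We claim that some $\hat y\in M$ satisfies $a+\hat y\in\operatorname{ri}K_a$ for all $a\in A$. If not, separation in $\prod_aY_a$ gives $z_a\in K_a$, not all zero, such that $\sum_a\langle z_a,a+y\rangle\le0$ for all $y\in M$. It follows that
$$\langle z_a,a\rangle=0\ \text{ for all }a\in A,\qquad\sum_az_a\in M^\perp.$$
Add to $\mathcal V$ the spectral idempotents of the $z_a$ with positive eigenvalues. The new set $\mathcal V'$ is active, so $C(\mathcal V')$ spans $M$, by Proposition 3.2(b) and minimality.

The added idempotents are nonnegative on $C(\mathcal V')$, and a combination of them with positive coefficients vanishes there. So each such $c$ is orthogonal to $C(\mathcal V')$. As the sequence of cones is constant at $C(\mathcal V')$, we get $c\circ y=0$ on $C(\mathcal V')$, and hence on $M$. If $c$ comes from $z_a$, this gives $\langle c,a+h\rangle=0$ with $c\in K_a\setminus\{0\}$, which is impossible. The claim follows.

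Choose $\delta>0$ with $a+\hat y\ge\delta p_a$ for all $a\in A$. Let $y\in M$ and $\epsilon=\rho_A(y)$. Since $a+y\in Y_a$, we have $a+y\ge-\epsilon p_a$. Therefore $(\delta y+\epsilon\hat y)/(\delta+\epsilon)$ belongs to $S(A)$, and its distance from $y$ is at most $\epsilon\|y-\hat y\|/\delta$. $\square$

**Proposition 3.5.** *Let $n:=\deg\mathcal V\ge1$ and $A:=\{e-c\mid c\in\mathcal V\}$. There are $\alpha>0$ and points $y(t)\in L$, tending to $0$ as $t\downarrow0$, such that for small $t$*
$$d(y(t);S(A))\ge\alpha t\quad\text{and}\quad\rho_A(y(t))=O(t^{2^n}).$$

*Proof.* Choose $y^{(k)}\in\operatorname{ri}C_k$ for $0\le k\le n-1$, with $y^{(n-1)}\notin C_n$. This is possible because $C_n$ is a proper closed subset of $C_{n-1}$. For $c\in\mathcal V\setminus I_k$ we have $\langle c,y^{(k)}\rangle>0$. For $c\in I_k$ we have $\langle c,y^{(k)}\rangle=0$, and $c\circ y^{(l)}=0$ for $l>k$.

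Fix $N>0$ such that $N\langle c,y^{(k-1)}\rangle>4Q_c(y^{(k)})$ whenever $1\le k\le n-1$ and $c\in I_k\setminus I_{k-1}$. Put
$$t_{n-1}:=t,\qquad t_{k-1}:=Nt_k^2,\qquad y(t):=\sum_{k=0}^{n-1}t_ky^{(k)}.$$
There are three kinds of $c\in\mathcal V$.

- If $c\in I_0$, then $\langle c,y(t)\rangle=0$ and $Q_c(y(t))=t_0^2Q_c(y^{(0)})$.
- If $c\in I_k\setminus I_{k-1}$ with $1\le k\le n-1$, then $\langle c,y(t)\rangle\ge Nt_k^2\langle c,y^{(k-1)}\rangle$ and $Q_c(y(t))=t_k^2(Q_c(y^{(k)})+o(1))$.
- If $c\notin I_{n-1}$, then $\langle c,y(t)\rangle\ge t\langle c,y^{(n-1)}\rangle$ and $Q_c(y(t))=O(t^2)$.

In the last two cases Proposition 2.2(b) gives $e-c+y(t)\in K$ for small $t$. The same proposition, applied in the first case, then gives $\rho_A(y(t))=O(t_0^2)=O(t^{2^n})$.

Finally, $S(A)\subset C_n$ by Proposition 3.3, and $y(t)/t\to y^{(n-1)}$, which is outside the closed cone $C_n$. This gives the estimate of the distance. $\square$

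*Proof of Theorem 3.1.* The bound on $\deg f$ is Proposition 3.2(a). Let $A\subset K$ be finite, and take $\mathcal V$ and $M$ from Proposition 3.4. Let $y$ range over a bounded subset of $L$, and let $y'$ be its projection onto $M$. By Proposition 3.3,
$$\|y-y'\|=O\big(\rho_A(y)^{2^{-\deg f}}\big).$$
Since $\rho_A(y')\le\rho_A(y)+\|y-y'\|$, Proposition 3.4 gives the same estimate for $d(y';S(A))$. So the order $2^{-\deg f}$ holds, and with it every smaller order. If $\deg f\ge1$, Proposition 3.5 excludes every larger order. $\square$

The following example shows that the bound on $\deg f$ is attained for $\mathbb S^m$, and that one-point levels give no indication of the true order.

**Example 3.6.** Let $m\ge2$, and let $f$ be the inclusion into $\mathbb S^m$ of the space $L$ of matrices with zero diagonal.

(a) *One-point levels have order $1/2$, with a constant that is uniform on bounded sets.* Let $a\in K$, $\epsilon=\rho_{\{a\}}(y)>0$ and $b=a+y+\epsilon e$. Let $D$ be diagonal with $D_{ii}^2=a_{ii}/(a_{ii}+\epsilon)$ and $D_{ii}\ge0$. Then $DbD-a\in S(\{a\})$, and
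$$\|(e-D)b^{1/2}\|^2=\sum_i\big(\sqrt{a_{ii}+\epsilon}-\sqrt{a_{ii}}\big)^2\le m\epsilon.$$
Hence $\|b-DbD\|=O(\sqrt\epsilon)$, which proves the assertion.

(b) *A two-point level has best order $2^{-(m-1)}$.* Let $\mathbf e_1,\dots,\mathbf e_m$ be the standard basis. The basis $v_1=\mathbf e_1$, $v_l=\mathbf e_{l-1}+\mathbf e_l$ has the dual basis $h_l=\sum_{i\ge l}(-1)^{i-l}\mathbf e_i$. Let $A$ consist of the two matrices $a_E=\sum_{l\in E}h_lh_l^T$, where $E$ is the set of odd indices or the set of even indices.

Each $v_l$ is in the kernel of one of these matrices. If $y\in S(A)$ annihilates $\mathbf e_1,\dots,\mathbf e_{l-1}$, then $v_l^Tyv_l=0$, so $yv_l=0$ and $y\mathbf e_l=0$. Thus $S(A)=\{0\}$.

Put $t_{m-1}=t$, $t_{k-1}=2t_k^2$ for $2\le k\le m-1$, and
$$y(t)=\sum_{k=1}^{m-1}t_k(\mathbf e_kh_{k+1}^T+h_{k+1}\mathbf e_k^T)\in L.$$
For $\xi\in\mathbb R^m$ write $\xi_l=h_l^T\xi$, and set $t_0=t_m=0$. Since $\mathbf e_k=h_k+h_{k+1}$,
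$$\xi^T(a_E+y(t))\xi=\sum_{l\in E}\xi_l^2+\sum_{k=1}^{m-1}2t_k(\xi_k\xi_{k+1}+\xi_{k+1}^2)\ge\sum_{l\notin E}2(t_{l-1}-t_{l-1}^2-t_l^2)\xi_l^2.$$
Here we used $2t_k\xi_l\xi_{l'}\ge-\frac12\xi_l^2-2t_k^2\xi_{l'}^2$, where $\{l,l'\}=\{k,k+1\}$ and $l\in E$. For small $t$, the last sum is at least $-2t_1^2\xi_1^2$. So $\rho_A(y(t))=O(t^{2^{m-1}})$, while $\|y(t)\|\ge t$. Theorem 3.1 shows that the order $2^{-(m-1)}$ does hold.

We now pass to maps that are set-valued.

**Corollary 3.7.** *Let $F(x)=\{f_i(x)+b_i\mid1\le i\le p\}$, with $f_i:X\to Y$ linear and $b_i\in Y$. At every finite level, $F$ has an error bound of order $2^{-p\sum_j(r_j-1)}$. If all $f_i$ equal $f$, the order $2^{-\deg f}$ holds.*

*Proof.* We have $g_A=\min_\pi g_\pi$, where $\pi$ runs over the finitely many maps $A\to\{1,\dots,p\}$ and
$$g_\pi(x):=\max_{a\in A}d\big(a-b_{\pi(a)}-f_{\pi(a)}(x);K\big).$$
The sublevel set is the union of the zero sets of the $g_\pi$. If $g_\pi$ has no zero, it is bounded away from $0$ on bounded sets. Otherwise its zero set is the sublevel set of $(f_i)_{i\in\pi(A)}$, in the product algebra, at the finite level $\prod_{i\in\pi(A)}(\pi^{-1}(i)-b_i)$. The corresponding residual is at most $\sqrt p\,g_\pi$, so Theorem 3.1 applies. If all $f_i$ equal $f$, use instead the level $\{a-b_{\pi(a)}\mid a\in A\}$ of $f$. $\square$

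In particular, let $\bar x$ be a $\preceq_l$-minimal solution for such a map. Taking $A=F(\bar x)$ gives an error bound for the set of minimal solutions whose value is equivalent to $F(\bar x)$.

## 4 Error bounds at arbitrary bounded levels

For $z\in K$ put $L(z):=\{y\in L\mid y\circ z=0\}$. By (1), $L(z+z')=L(z)\cap L(z')$ for $z,z'\in K$. Call $z$ *reducing* if it is obtained from $0$ by finitely many steps
$$z\mapsto z+z',\qquad z'\in K\cap L(z)^\perp.$$
The decisive condition is

**(H)** $\quad J(y)\cap J(z)=\emptyset$ for every reducing $z$ and every $y\in L(z)$.

With $L^J:=\{y\in L\mid y_J=0\}$, it says that $L(z)=L^{J(z)}$ for all reducing $z$. A *modulus* is a nondecreasing function $\omega:\mathbb R_+\to\mathbb R_+$ with $\omega(t)\to0$ as $t\downarrow0$.

**Theorem 4.1.** *(a) If (H) holds, then $f$ has a uniform error bound of order $2^{-s}$.*

*(b) Suppose that (H) fails, and let $\omega$ be any modulus. Then there is a level $A$, consisting of a convergent sequence and its limit, with $0\in[f\preceq_lA]$, and there are points $x_\nu\to0$ outside $[f\preceq_lA]$ such that*
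$$\frac{\omega(g_A(x_\nu))}{d(x_\nu;[f\preceq_lA])}\to0.$$

Part (a) rests on an estimate in which the level no longer appears. Let $\Pi_L$ denote the orthogonal projection onto $L$.

**Proposition 4.2.** *Assume (H) and let $R>0$. There is $\kappa>0$ such that $\|u\|\le\kappa\epsilon^{2^{-s}}$ whenever $z\in K$, $u=-\Pi_Lz$, $\|u\|\le R$, $0\le\epsilon\le R$ and*
$$Q_{z_j}(u)\le R\big(\langle z_j,u\rangle+2\epsilon\operatorname{tr}z_j\big)\quad\text{for }j=1,\dots,q.\tag{2}$$

*Proof.* Summing (2) gives $\|u\|^2\le2\epsilon\operatorname{tr}z$, so $\epsilon=0$ implies $u=0$. If the assertion fails, there is therefore a sequence of such triples $(u,z,\epsilon)$, whose index we suppress, with $\epsilon\to0$ and $\epsilon^{2^{-s}}=o(\|u\|)$.

Let $s(J)$ be the number of $j\in J$ with $r_j\ge2$. Call a reducing element $\zeta$ *controlled* if, with $J=J(\zeta)$, we have $\|u_J\|=O(\epsilon^{2^{-s(J)}})$ along some subsequence. The element $0$ is controlled. Choose a controlled $\zeta$ with $J=J(\zeta)$ maximal, pass to the corresponding subsequence, and put $\theta:=\epsilon^{2^{-s(J)}}$. Eventually $\epsilon\le\theta$, and $\theta=o(\|u\|)$.

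Write $u=u'+u''$, where $u'$ is the projection of $u$ onto $L^J$. The map $y\mapsto y_J$ is injective on the orthogonal complement of $L^J$ in $L$. Hence $\|u''\|=O(\theta)$, and $\theta=o(\|u'\|)$.

Put $\tilde z:=z-z_J$ and $\Lambda:=\operatorname{tr}\tilde z\ge\|\tilde z\|$. The projection of $\tilde z$ onto $L^J$ is $-u'$. So $\Lambda>0$ eventually, and $\langle\tilde z,u\rangle=-\|u'\|^2+O(\Lambda\theta)$. Summing (2) over $j\notin J$, we obtain
$$Q_{\tilde z}(u)+R\|u'\|^2=O(\Lambda\theta).\tag{3}$$
In particular, $\|u'\|/\Lambda=O(\theta/\|u'\|)\to0$. Along a further subsequence, $\tilde z/\Lambda$ therefore converges to some $\bar z\in K\cap(L^J)^\perp$ of trace $1$. Since $L^J=L(\zeta)$, the element $\zeta+\bar z$ is reducing. The set $I:=J(\bar z)$ is nonempty and disjoint from $J$, and $J(\zeta+\bar z)=J\cup I$. We show that $\zeta+\bar z$ is controlled, which contradicts the maximality of $J$.

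Suppose first that $r_j\ge2$ for some $j\in I$. On $L$, the positive semidefinite form $\|y_J\|^2+Q_{\bar z}(y)$ has kernel $L(\zeta+\bar z)$, which equals $L^{J\cup I}$ by (H). So this form dominates $\beta\|y_{J\cup I}\|^2$ for some $\beta>0$. Since $z_I/\Lambda\to\bar z$, we have
$$Q_{\bar z}(u)=Q_{z_I/\Lambda}(u)+o(1)\|u_I\|^2,$$
and $Q_{z_I/\Lambda}(u)=O(\theta)$ by (3). Hence $\beta\|u_{J\cup I}\|^2\le O(\theta)+o(1)\|u_I\|^2$. This gives $\|u_{J\cup I}\|=O(\sqrt\theta)$, which suffices because $s(J\cup I)\ge s(J)+1$.

Suppose now that $Y_j=\mathbb R$ for all $j\in I$. For these $j$ we eventually have $z_j>0$, so (2) gives $u_j\ge-2\epsilon$. Moreover,
$$\sum_{j\in I}\bar z_ju_j=\langle\bar z,u''\rangle=O(\theta),$$
and all the coefficients $\bar z_j$ are positive. Hence $\|u_I\|=O(\theta)$, which again suffices. $\square$

*Proof of Theorem 4.1(a).* We may assume that $A\subset K\cap R\mathbb B_Y$ is compact. Let $y\in L\cap R\mathbb B_Y$ and $\epsilon=\rho_A(y)\le R$. For $0<\delta\le1$, let $p$ be the projection of $y$ onto $S(A+\delta e)$, and put $u=y-p$. This set contains $0$, so $\|p\|,\|u\|\le R$.

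In $L$, the set $S(A+\delta e)$ is defined by the affine inequalities $\langle c,a+\delta e+\cdot\,\rangle\ge0$, where $(a,c)$ runs over the compact set of pairs with $a\in A$ and $c$ a primitive idempotent. They hold strictly at $0$. The multiplier rule under Slater's condition therefore gives a finite sum $z=\sum\lambda_ic_i$, with $\lambda_i\ge0$, and points $a_i\in A$ such that
$$u=-\Pi_Lz,\qquad\langle c_i,a_i+\delta e+p\rangle=0.$$
Apply Proposition 2.2(a) with $a_i+\delta e+p$ in place of $a$, with $u$ in place of $y$, and with $3R+1$ in place of $R$. Multiplying by $\lambda_i$ and summing over the $c_i\in Y_j$ gives (2), with the constant $3R+1$.

By Proposition 4.2, $\|y-p\|\le\kappa\epsilon^{2^{-s}}$, where $\kappa$ does not depend on $A$, $y$ or $\delta$. As $\delta\downarrow0$, the points $p$ have a cluster point in $S(A)$. Thus $d(y;S(A))\le\kappa\epsilon^{2^{-s}}$. $\square$

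*Proof of Theorem 4.1(b).* Take a reducing $z$, a unit vector $u\in L(z)$ and an index $j\in J(u)\cap J(z)$. Let $z=z^{(1)}+\dots+z^{(k)}$, where the summands are the successive steps. Let $A_0$ be the finite set of all $e-c'$, where $c'$ runs over the idempotents with positive eigenvalues in spectral decompositions of the $z^{(i)}$.

If $y\in S(A_0)$, Proposition 2.2(a) with $\epsilon=0$ gives $Q_{z^{(i)}}(y)\le R\langle z^{(i)},y\rangle$ for some $R$ and all $i$. Induction on $i$ then shows that $y\in L(z)$. Also, $u\in Y(c',0)$ for all these $c'$. Hence
$$S(A_0)\subset L(z),\qquad A_0+tu\subset K\quad\text{for }0\le t\le1.\tag{4}$$

Let $w$ be the support of $z$, and choose a primitive idempotent $c_0\in Y_j\cap Y(w,1)$. We have $0\neq u_j\in Y(w,0)$. After replacing $u$ by $-u$ if necessary, there is a primitive idempotent $c\in Y_j\cap Y(w,0)$ with $c\circ u=-\lambda c$ and $\lambda>0$. With $v$ from (J4), put
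$$c_\theta:=\cos^2\theta\;c_0+\sin^2\theta\;c+\sin\theta\cos\theta\;v.$$
Each $c_\theta$ is an idempotent of trace $1$. We have $c_\theta+c_{\theta+\pi/2}=c_0+c$ and $\|c_\theta-c_0\|=\sqrt2\,|\sin\theta|$. Moreover,
$$\langle c_\theta,y\rangle=\sin^2\theta\,\langle c,y\rangle\quad\text{for }y\in Y(c_0,0).\tag{5}$$

Put $t_\nu=2^{-\nu}$. Choose $\theta_\nu\in\,]0,1[$ decreasing to $0$, with $\omega(2\theta_\nu)\le t_\nu/\nu$. Define
$$a_\nu:=e-c_{\theta_\nu}+\lambda t_{\nu+1}c,\qquad A:=A_0\cup\{a_\nu\mid\nu\ge1\}\cup\{e-c_0\}.$$
Then $A\subset K$ and $a_\nu\to e-c_0$.

Let $y\in S(A)$. By (4), $y\in L(z)\subset Y(c_0,0)$, and (5) gives
$$0\le\langle c_{\theta_\nu},a_\nu+y\rangle=\sin^2\theta_\nu\,(\lambda t_{\nu+1}+\langle c,y\rangle)\quad\text{for all }\nu.$$
Thus $\langle c,y\rangle\ge0$, and therefore $d(t_\nu u;S(A))\ge\lambda t_\nu$.

It remains to estimate the residual at $t_\nu u$. The element $u':=u+\lambda c$ lies in $Y(c_0+c,0)$ and has norm at most $1$. For $\mu<\nu$,
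$$a_\mu+t_\nu u=c_{\theta_\mu+\pi/2}+\lambda(t_{\mu+1}-t_\nu)c+(e-c_0-c+t_\nu u')\in K.$$
We also have $e-c_0+t_\nu u\in K$. So for $\mu\ge\nu$,
$$d(a_\mu+t_\nu u;K)\le\|c_{\theta_\mu}-c_0\|\le2\theta_\nu.$$
Choose $x$ with $f(x)=-u$, and put $x_\nu=t_\nu x$. Together with (4), these estimates give $\omega(g_A(x_\nu))\le t_\nu/\nu$, whereas $d(x_\nu;[f\preceq_lA])\ge\lambda t_\nu/\|f\|$. $\square$

The order in Theorem 4.1(a) cannot be improved in terms of $s$.

**Example 4.3.** Let $Y=(\mathbb S^2)^s$ and $X=\mathbb R^s$. With the convention $x_0=0$, define $f$ by
$$f(x)_j=\begin{pmatrix}x_{j-1}&x_j\\x_j&x_{j-1}\end{pmatrix}.$$
Let $\mathcal V$ consist of the matrix $\operatorname{diag}(1,0)$ placed in each factor in turn. The step from $C_{k-1}$ to $C_k$ imposes $x_k=0$, so $\deg\mathcal V=s$. By Theorem 3.1, no order above $2^{-s}$ holds at all finite levels.

We verify (H) by induction on the number of steps. Let $z'\in K\cap(L^J)^\perp$, and let $y=f(x)\in L^J$ satisfy $y\circ z'=0$. Suppose that $j$ is the largest index in $J(y)\cap J(z')$. Then $y_j$ is nonzero and singular, so $|x_j|=|x_{j-1}|\ne0$, and $z'_j$ has a nonzero off-diagonal entry. If $j<s$, then $y_{j+1}\ne0$, and so $z'_{j+1}=0$. Neither $j$ nor $j+1$ belongs to $J$, so $f(\mathbf e_j)\in L^J$. But $\langle z',f(\mathbf e_j)\rangle\ne0$, a contradiction.

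**Remark 4.4.** Under (H), the supremum of the uniform orders of a given $f$ lies between $2^{-s}$ and $2^{-\deg f}$. We do not determine it for each $f$ when $K$ is reducible. The irreducible case is settled next.

## 5 Irreducible cones and generic maps

**Theorem 5.1.** *Let $Y$ be simple and $f\ne0$. Exactly one of the following holds.*

*(a) $L$ meets $\operatorname{int}K$. Then $f$ has an error bound of order $1$, with one constant for all levels and all $x\in X$.*

*(b) $L$ misses $\operatorname{int}K$, and $y\circ z\neq0$ for all nonzero $y\in L$ and $z\in K\cap L^\perp$. Then $f$ has a uniform error bound of order $1/2$, and at some finite level no larger order holds.*

*(c) $y\circ z=0$ for some nonzero $y\in L$ and $z\in K\cap L^\perp$. Then every modulus fails at some countable compact level, in the sense of Theorem 4.1(b).*

*Proof.* By separation, $L$ meets $\operatorname{int}K$ if and only if $K\cap L^\perp=\{0\}$. So the cases are exclusive and exhaustive.

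In case (a), take $\hat y\in L$ with $\hat y\ge e$. Then $y+\rho_A(y)\hat y\in S(A)$ for every $y\in L$. In case (c), the element $z$ is reducing and (H) fails.

Consider case (b). The first nonzero summand $z'$ of a nonzero reducing element $z$ lies in $K\cap L^\perp$, so $L(z)\subset L(z')=\{0\}$. Thus (H) holds, and Theorem 4.1(a) gives the uniform order $1/2$.

To prove sharpness, fix nonzero $y\in L$ and $z\in K\cap L^\perp$. We decompose $z$ as Sturm and Zhang [14] do for matrices. If an element with support $w$ spans an extreme ray of $K\cap y^\perp$, then $Y(w,1)\cap y^\perp$ is a line. So $\dim Y(w,1)\le2$, and $w$ is primitive by (J4). Hence $z$ is a combination, with positive coefficients, of a finite set $\mathcal V$ of primitive idempotents orthogonal to $y$.

For this $\mathcal V$ we have $y\in C_0$. Since $z\in L^\perp$, we have $I_0=\mathcal V$, and so $C_1=L(z)=\{0\}$. Thus $\deg\mathcal V=1$, and Proposition 3.5 applies. $\square$

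**Example 5.2.** Let $Y=\mathbb S^m$ with $m\ge2$.

(a) If $L$ is the space of matrices of trace zero, then $K\cap L^\perp=\mathbb R_+e$, and case (b) occurs.

(b) For $m\ge3$, the map of Example 3.6 is in case (c), as is seen from $z=\mathbf e_1\mathbf e_1^T$ and $y=\mathbf e_2\mathbf e_3^T+\mathbf e_3\mathbf e_2^T$. Take a modulus with $\omega(t)=1/\log(1/t)$ near $0$. We obtain a countable compact level at which no Hölder order holds.

(c) Let $L=\mathbb R\,\mathbf e_2\mathbf e_2^T$. Then $L\subset K\cup(-K)$, so $\deg f=0$ and every finite level has order $1$. Nevertheless, $z=\mathbf e_1\mathbf e_1^T$ puts $f$ in case (c).

The last result holds for every symmetric cone. Its proof uses a dimension count of the kind found in [1].

**Theorem 5.3.** *Let $1\le n<N:=\dim Y$. There is a semialgebraic subset $\Sigma$ of positive codimension in the Grassmannian of $n$-dimensional subspaces of $Y$ such that every linear map whose range has dimension $n$ and is not in $\Sigma$ has a uniform error bound of order $1/2$.*

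*Proof.* Let $\Sigma$ consist of the subspaces $L$ for which $y\circ z=0$ for some unit vectors $y\in L$ and $z\in K\cap L^\perp$.

Differentiating $w^2=w$ shows that the set of idempotents has dimension at most $\dim Y(w,\frac12)$ near $w$. The dimensions of the three eigenspaces are locally constant in $w$. By (1), the pairs $(y,z)\in Y\times K$ with $y\circ z=0$ lie in $\bigcup_wY(w,0)\times Y(w,1)$, which therefore has dimension at most $N$. So the pairs of unit vectors among them form a set of dimension at most $N-2$. For each such pair, the subspaces with $y\in L\subset z^\perp$ form a Grassmannian of dimension $(n-1)(N-n-1)$. Hence
$$\dim\Sigma\le N-2+(n-1)(N-n-1)=n(N-n)-1.$$

Let $L\notin\Sigma$. By compactness there is $\alpha>0$ such that $Q_{\hat z}(\hat u)+\|\Pi_L\hat z\|\ge\alpha$ for all unit vectors $\hat u\in L$ and all $\hat z\in K$ of trace $1$. Let $(u,z,\epsilon)$ be as in Proposition 4.2, with $u\ne0$, and put $\hat u=u/\|u\|$ and $\hat z=z/\operatorname{tr}z$. Summing (2) over $j$ and dividing by $\operatorname{tr}z$ gives
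$$\|u\|^2Q_{\hat z}(\hat u)+R\|u\|\,\|\Pi_L\hat z\|\le2R\epsilon.$$
Since $\|u\|\le R$, it follows that $\alpha\|u\|^2\le2R\epsilon$. The proof of Theorem 4.1(a), with this estimate in place of Proposition 4.2, gives the uniform order $1/2$. $\square$
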